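\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\Href}[1]{\textbf{H}\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\lr}{\overleftarrow{\lambda}}
\newcommand{\Qr}{\overleftarrow{Q}}
\newcommand{\Jr}{\overleftarrow{J}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Jb}{\overline{J}}
\newcommand{\Zb}{\overline{Z}}
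\newcommand{\Xb}{\overline{X}}

\title{A short proof of the error bound for\\ piecewise deterministic generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the total variation bound of Bertazzi, Shariatian, Simsekli, Moulines and Durmus for generative models driven by piecewise deterministic Markov processes (PDMPs). The original argument rests on a time reversal theorem and on a coupling of two PDMPs. Ours needs neither: it applies the fundamental theorem of calculus to one bounded function along the path of the forward process. The proof also determines the best constant in the bound. The published constant $2$ is correct, and optimal, when the error is a supremum over events and the jump kernels are compared in the total mass norm. If a single convention is used for both, an explicit example shows that $2$ is too small, and we prove the bound with the optimal constant, which is $3$ or $4$.
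\end{abstract}

\section{Introduction}

Many generative models run a Markov process that turns data into noise, and then learn to run it backwards \citep{song2021}. \citet{bertazzi2024} showed that the noising can be done by a piecewise deterministic Markov process (PDMP) \citep{davis1993}, for instance the Zig-Zag process (ZZP). Their Theorem~1 bounds the total variation distance between the data distribution and the output of the model by a mixing term plus a term measuring the error in the learned jump rate and kernel.

The only proof of this theorem that we know of is the original one, which has two substantial ingredients. First, the time reversal of the forward process is identified as a PDMP by means of \citet[Theorem~5.7]{conforti2022}. Second, this PDMP is compared with an auxiliary one by adapting the synchronous coupling in the proof of \citet[Theorem~11]{durmus2021}. In this paper we remove both ingredients. We follow, along the \emph{forward} path, the probability that the model started from the current state would end in a given set. Its increments between jumps involve the learned characteristics. Its increments at jumps involve, on average, the exact backward characteristics, with the opposite sign. The error is the difference.

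The underlying ideas have precedents. Testing against a solution of the backward Kolmogorov equation is the classical Duhamel argument. It was applied to diffusion models by \citet{mimikos2024} and to models on finite state spaces by \citet{kan2026}, whose method is the closest to ours. For the alternative approach by change of measure, see \citet{ren2025}. Controlling the total variation distance between point processes by their compensators goes back at least to \citet{kabanov1983}. Truncating an increasing process at a level, and then averaging over the level, is the device behind the inequalities of \citet{lenglart1977}; see \citet{geiss2021} for their sharp constants. What we add is that the truncation can be carried out on the forward path, reading it from its endpoint. This gives the nonlinear bound of \citet{bertazzi2024} without constructing a reversed process, and it supplies the integrability that the Duhamel argument requires.

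The paper makes three contributions:
\begin{enumerate}[wide, labelindent=0pt, label=\arabic*)]
    \item We prove a truncated error bound directly from the construction of a PDMP; see Proposition~\ref{prop:truncated}.
    \item We integrate it over the truncation level to obtain the bound of \citet{bertazzi2024}, under a subset of their hypotheses; see Theorem~\ref{thm:main}.
    \item We show that our constant is optimal for each normalisation of the total variation distance. In particular, wherever it exceeds the published constant, the published inequality is false; see Proposition~\ref{prop:sharp} and Remark~\ref{rem:constant}.
\end{enumerate}

\section{PDMP based generative models}

\subsection{The forward process}

A PDMP on $\R^{2d}$ is specified by measurable \emph{characteristics} $(\Phi,\lambda,Q)$: a vector field, a jump rate and a Markov kernel. Started from $z$ at time $s$, it follows the solution of $\dot z_t=\Phi(t,z_t)$, $z_s=z$, until the event time
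\[
\tau=\inf\Big\{t>s:\int_s^t\lambda(r,z_r)\,\dd r\geq E\Big\},\qquad E\sim\mathrm{Exp}(1).
\]
It then moves to a point drawn from $Q(\tau,z_\tau,\cdot)$ and repeats the procedure with fresh randomness. Thus the process restarts at each event time. It also restarts at each deterministic time, by the lack of memory of the exponential law \citep[see][Theorem~7.3.1]{jacobsen2006}. We refer to these two facts as the Markov property.

The \emph{forward process} is a PDMP $Z_t=(X_t,V_t)$ with characteristics $(\Phi,\lambda,Q)$ and stationary distribution $\pi\otimes\nu$. We write $\mu_t$ for the law of $Z_t$ and take $\mu_0=\mu_\star\otimes\nu$, where $\mu_\star$ is the data distribution. The event times are $0<\tau_1<\tau_2<\cdots$, and we set $Z_{0-}=Z_0$. We fix a horizon $T>0$ and retain the following part of the hypotheses of \citet{bertazzi2024}.

\begin{assumption}\label{ass:forward}
The field $\Phi$ is locally Lipschitz and its flow does not explode. The rate $\lambda$ is continuous, $\tau_n\to\infty$ almost surely, and $\int_0^T\E[\lambda(t,Z_t)]\,\dd t<\infty$.
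\end{assumption}

\subsection{Backward characteristics and their approximation}

Backward quantities are conveniently indexed by forward time. For a backward rate and kernel we therefore write $\lr_t(z)=\lr(T-t,z)$ and $\Qr_t(z,\cdot)=\Qr(T-t,z,\cdot)$, and likewise $\lb_t,\Qb_t$ below.

The \emph{exact backward rate and kernel} that appear in the theorem of \citet{bertazzi2024} are specified by the balance equation
\begin{equation}\label{eq:balance}
\mu_t(\dd y)\,\lr_t(y)\,\Qr_t(y,\dd z)=\mu_t(\dd z)\,\lambda(t,z)\,Q(t,z,\dd y)\qquad\text{for almost every }t\in[0,T].
\end{equation}
We let $(\lr,\Qr)$ be any rate and kernel satisfying \eqref{eq:balance}. For us this equation is only a definition: we never use that its solution describes the time reversal of $Z$.

The \emph{generative process} is any non-explosive PDMP $\Zb_t=(\Xb_t,\overline V_t)$, $t\in[0,T]$, with initial law $\pi\otimes\nu$, vector field\footnote{The minus sign is missing from the statement of Theorem~1 in \citet{bertazzi2024}. This is a misprint: their proof and their algorithms use the reversed field.} $\overline\Phi(t,z)=-\Phi(T-t,z)$, rate $\lb$ and kernel $\Qb$. We require no boundedness or continuity of $\lr$ or $\lb$.

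\section{Error bound in total variation distance}

For probability measures $\eta,\eta'$ let
\[
\dtv(\eta,\eta')=\sup_B|\eta(B)-\eta'(B)|=\sup_{0\leq f\leq1}\Big|\int f\,\dd\eta-\int f\,\dd\eta'\Big|,
\qquad
\|\eta-\eta'\|_{(k)}=k\,\dtv(\eta,\eta').
\]
The symbol $\|\cdot\|_{\mathrm{TV}}$ commonly denotes either the supremum over events $\|\cdot\|_{(1)}$ or the total mass norm $\|\cdot\|_{(2)}$. Both occur in \citet{bertazzi2024}, the first in their Appendix~E.3 and the second in the coupling inequality of their Appendix~E.2. To cover every reading, we fix $\alpha,\beta\in\{1,2\}$ and use $\|\cdot\|_{(\alpha)}$ for the laws of the processes and $\|\cdot\|_{(\beta)}$ for jump kernels.

\begin{assumption}\label{ass:mixing}
For some $C,\gamma>0$ and all $t\geq0$, $\|\mu_t-\pi\otimes\nu\|_{(\alpha)}\leq Ce^{-\gamma t}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Assume \Href{ass:forward} and \Href{ass:mixing}, and let $\kappa=\alpha(1+2/\beta)$. Then
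\begin{equation}\label{eq:main}
\|\mu_\star-\cL(\Xb_T)\|_{(\alpha)}\leq Ce^{-\gamma T}+\kappa\,\E\left[1-\exp\left(-\int_0^Tg_{T-t}(X_t,V_t)\,\dd t\right)\right],
\end{equation}
where
\[
g_t(z)=\frac{(\lr\wedge\lb)(t,z)}{2}\,\|\Qr(t,z,\cdot)-\Qb(t,z,\cdot)\|_{(\beta)}+|\lr(t,z)-\lb(t,z)|.
\]
\end{theorem}

We derive the theorem from a stronger estimate, which concerns the local error and its integral along the forward path,
\[
a_t(z)=(\lr_t\wedge\lb_t)(z)\,\dtv\big(\Qr_t(z,\cdot),\Qb_t(z,\cdot)\big)+|\lr_t(z)-\lb_t(z)|,
\qquad
A=\int_0^Ta_t(Z_t)\,\dd t\in[0,\infty].
\]

\begin{proposition}\label{prop:truncated}
Assume \Href{ass:forward}. For every $c\in[0,\infty)$,
\begin{equation}\label{eq:truncated}
\dtv\big(\mu_0,\cL(\Zb_T)\big)\leq\dtv(\mu_T,\pi\otimes\nu)+\PP(A>c)+\E[A\wedge c].
\end{equation}
\end{proposition}

Appendix~\ref{app:bound} proves both statements. The next result, proved in Appendix~\ref{app:sharp}, shows that nothing is lost in the constant.

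\begin{proposition}\label{prop:sharp}
Let $\alpha,\beta\in\{1,2\}$ and $\kappa<\alpha(1+2/\beta)$. There are a horizon, a forward process and a generative process that satisfy all the hypotheses of \citet[Theorem~1]{bertazzi2024} and violate \eqref{eq:main}.
\end{proposition}

\begin{remark}[The published constant]\label{rem:constant}
Theorem~1 of \citet{bertazzi2024} is \eqref{eq:main} with $\kappa=2$. Theorem~\ref{thm:main} gives exactly this for $(\alpha,\beta)=(1,2)$, where the error is a supremum over events and the factor $1/2$ in $g$ normalises the total mass norm of the kernels. We do not obtain $\kappa=2$ under the other readings, and by Proposition~\ref{prop:sharp} no proof can. The correct constant is $3$ if the supremum over events is used throughout, and $4$ if the total mass norm is. The latter value is consistent with the original proof, which displays two successive factors $2$ and carries only one of them to its conclusion.
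\end{remark}

The application to the ZZP is unaffected by this correction. There, both backward mechanisms flip the $i$-th velocity component, at rates $\lr_{i,t}$ and $\lb_{i,t}$ respectively. If $\E|\lr_{i,t}(Z_t)-\lb_{i,t}(Z_t)|\leq M$ for all $i$ and $t$, then under \Href{ass:forward} and \Href{ass:mixing} we recover the published estimate in either normalisation (see Appendix~\ref{app:zzp}):
\begin{equation}\label{eq:zzp}
\|\mu_\star-\cL(\Xb_T)\|_{(\alpha)}\leq Ce^{-\gamma T}+4MTd.
\end{equation}

\section{Discussion and conclusions}

The error bound for piecewise deterministic generative models follows from the balance equation and the Markov property. Since we differentiate only along integral curves, no generator has to be identified, and the hypothesis of \citet{bertazzi2024} on its domain (their \textbf{H}4) can be dropped. Our constants are optimal over the class of PDMPs covered by the theorem. We have not determined the best constants for individual samplers and, like the original theorem, our result leaves out the error due to time discretisation.

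\appendix
\section*{Appendix}

The complete proof of the error bound occupies Appendices~\ref{app:truncated} and~\ref{app:main}. Appendix~\ref{app:zzp} treats the ZZP, and Appendix~\ref{app:sharp} gives the example showing that the constants are optimal.

\section{Proof of the error bound}\label{app:bound}

\subsection{Proof of Proposition~\ref{prop:truncated}}\label{app:truncated}

Fix a Borel set $B\subset\R^{2d}$. Let $u_t(z)$ be the probability that the generative process, started from $z$ at time $T-t$, reaches time $T$ without exploding and is then in $B$. This is a measurable function of $(t,z)$ with values in $[0,1]$, and $u_0=\one_B$. Put
\[
\Jb_t(z)=\lb_t(z)\int\big(u_t(y)-u_t(z)\big)\,\Qb_t(z,\dd y),
\qquad
\Jr_t(z)=\lr_t(z)\int\big(u_t(y)-u_t(z)\big)\,\Qr_t(z,\dd y).
\]
Since $|\ell p-\ell'p'|\leq(\ell\wedge\ell')|p-p'|+|\ell-\ell'|$ for $\ell,\ell'\geq0$ and $p,p'\in[-1,1]$, we have
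\begin{equation}\label{eq:local}
|\Jb_t-\Jr_t|\leq a_t.
\end{equation}
We work on the longest interval $[S,T]$ that carries an error of at most $c$:
\[
A_t=\int_t^Ta_r(Z_r)\,\dd r,\qquad S=\min\{t\in[0,T]:A_t\leq c\}.
\]
The minimum is attained, by monotone convergence. Hence $A_S\leq A\wedge c$, and $S\leq t$ if and only if $A_t\leq c$. Taking total masses in \eqref{eq:balance} gives
\begin{equation}\label{eq:integrable}
\E\int_0^T\lr_t(Z_t)\,\dd t=\E\int_0^T\lambda(t,Z_t)\,\dd t<\infty.
\end{equation}
As $\lb_t\leq\lr_t+a_t$ and $A_S\leq c$, it follows that $\E\int_S^T\lb_t(Z_t)\,\dd t<\infty$ as well.

\paragraph{Between jumps.}
Let $(z_t)_{t\in[s,s']}$ be an integral curve of $\Phi$ along which $\Lambda_t=\int_s^t\lb_r(z_r)\,\dd r$ is finite. Started from $z_t$ at time $T-t$, the generative process retraces this curve until its first event. Conditioning on that event gives
\[
u_t(z_t)=e^{-\Lambda_t}\left(u_s(z_s)+\int_s^te^{\Lambda_r}\,\lb_r(z_r)\int u_r(y)\,\Qb_r(z_r,\dd y)\,\dd r\right).
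\]
So $t\mapsto u_t(z_t)$ is absolutely continuous, with derivative $\Jb_t(z_t)$ almost everywhere. Almost surely, the path of $Z$ on $[S,T]$ consists of finitely many such curves. Adding up their increments and the jumps $\Delta_n=u_{\tau_n}(Z_{\tau_n})-u_{\tau_n}(Z_{\tau_n-})$, we obtain
\begin{equation}\label{eq:path}
u_T(Z_T)=u_S(Z_{S-})+\int_S^T\Jb_t(Z_t)\,\dd t+\sum_{S\leq\tau_n\leq T}\Delta_n.
\end{equation}

\paragraph{At jumps.}
Recall the compensation formula: for bounded measurable $F$,
\begin{equation}\label{eq:compensation}
\E\sum_{\tau_n\leq T}F(\tau_n,Z_{\tau_n-},Z_{\tau_n})=\E\int_0^T\lambda(t,Z_t)\int F(t,Z_t,y)\,Q(t,Z_t,\dd y)\,\dd t.
\end{equation}
Indeed, given the path up to $\tau_{n-1}$ (with $\tau_0=0$), the density of $\tau_n$ is its survival function times the rate along the current curve. The $n$-th term on the left is therefore the contribution of $[\tau_{n-1},\tau_n)$ to the right. The series converges absolutely by \eqref{eq:integrable}.

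The event $\{S\leq t\}=\{A_t\leq c\}$ depends only on the path from time $t$ onwards. Let $h_t(y)$ be its probability when the forward process is started from $y$ at time $t$. We use in turn the Markov property at $\tau_n$, formula \eqref{eq:compensation}, the balance equation \eqref{eq:balance}, and the Markov property at $t$:
\begin{equation}\label{eq:jumps}
\begin{aligned}
\E\sum_{S\leq\tau_n\leq T}\Delta_n
&=\E\sum_{\tau_n\leq T}h_{\tau_n}(Z_{\tau_n})\,\Delta_n\\
&=\int_0^T\!\!\iint h_t(y)\big(u_t(y)-u_t(z)\big)\,\mu_t(\dd z)\,\lambda(t,z)\,Q(t,z,\dd y)\,\dd t\\
&=-\int_0^T\!\!\int h_t(y)\,\Jr_t(y)\,\mu_t(\dd y)\,\dd t
\;=\;-\E\int_S^T\Jr_t(Z_t)\,\dd t.
\end{aligned}
\end{equation}
All these expressions converge absolutely, again by \eqref{eq:integrable}.

\paragraph{Conclusion.}
The term $u_S(Z_{S-})$ is non-negative. On $\{A\leq c\}$ we have $S=0$, so there it equals $\one_B(Z_0)$. Taking expectations in \eqref{eq:path} and using \eqref{eq:jumps}, then \eqref{eq:local} and $A_S\leq A\wedge c$, we find
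\[
\int u_T\,\dd\mu_T=\E[u_S(Z_{S-})]+\E\int_S^T(\Jb_t-\Jr_t)(Z_t)\,\dd t
\;\geq\;\mu_0(B)-\PP(A>c)-\E[A\wedge c].
\]
Moreover, $\PP(\Zb_T\in B)=\int u_T\,\dd(\pi\otimes\nu)\geq\int u_T\,\dd\mu_T-\dtv(\mu_T,\pi\otimes\nu)$. Thus $\mu_0(B)-\PP(\Zb_T\in B)$ is at most the right-hand side of \eqref{eq:truncated}. The same holds for the complement of $B$, and $B$ is arbitrary. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\theta=\beta/2$ and integrate \eqref{eq:truncated} against the probability density $\theta e^{-\theta c}$ on $[0,\infty)$. For every $x\in[0,\infty]$,
\[
\int_0^\infty\big(\one_{x>c}+x\wedge c\big)\,\theta e^{-\theta c}\,\dd c=(1+1/\theta)(1-e^{-\theta x}).
\]
Passing to the position marginal does not increase $\dtv$, so
\[
\dtv\big(\mu_\star,\cL(\Xb_T)\big)\leq\dtv(\mu_T,\pi\otimes\nu)+(1+2/\beta)\,\E\big[1-e^{-\theta A}\big].
\]
Since $\theta\leq1$, we have $\theta a_t\leq g_{T-t}$. Multiplying by $\alpha$ and applying \Href{ass:mixing} gives \eqref{eq:main}. \hfill$\square$

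\subsection{The bound for the ZZP}\label{app:zzp}

Let $0\leq\ell\leq\ell'$, let $P,P'$ be probability measures, and let $D$ be the total mass of $|\ell P-\ell'P'|$. Then $\ell'-\ell\leq D$, and the identity $\ell(P-P')=(\ell P-\ell'P')+(\ell'-\ell)P'$ gives $\ell\,\dtv(P,P')\leq D$. For the ZZP this shows that $a_t\leq2\sum_{i=1}^d|\lr_{i,t}-\lb_{i,t}|$, whence $\E[A]\leq2MTd$. Letting $c\to\infty$ in \eqref{eq:truncated} and multiplying by $\alpha\leq2$ yields \eqref{eq:zzp}.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{The forward process.}
Take $d=1$, $\pi=\nu=\mathcal N(0,1)$ and $\mu_\star=\delta_0$. Write $\rho=\pi\otimes\nu$ and $\eta_i=\delta_i\otimes\nu$ for $i=0,1$. Let $\Phi=0$, $\lambda=1$ and $Q(t,z,\cdot)=\rho$. Then $\rho$ is stationary and
\[
\mu_t=e^{-t}\eta_0+(1-e^{-t})\rho,
\]
so \Href{ass:forward} holds, and \Href{ass:mixing} holds with $C=\alpha$ and $\gamma=1$. The remaining hypotheses of \citet{bertazzi2024}, their \textbf{H}3 and \textbf{H}4, hold too: $Q$ has no atoms, the events form a Poisson process of rate one, and every bounded measurable function is in the domain of the generator.

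\paragraph{The backward characteristics.}
Let $G=\{(x,v):x\notin\{0,1\}\}$ and $b_t=e^{-t}/(1-e^{-t})$. For $y\in G$ and $t\in(0,T]$ set
\[
\lr_t(y)=\lb_t(y)=1+b_t,\qquad
\Qr_t(y,\cdot)=\frac{\rho+b_t\eta_0}{1+b_t},\qquad
\Qb_t(y,\cdot)=\frac{\rho+b_t\eta_1}{1+b_t}.
\]
Otherwise let both rates be zero and both kernels be $\rho$. For $t>0$ the two sides of \eqref{eq:balance} equal $\rho(\dd y)\,\mu_t(\dd z)$, so $(\lr,\Qr)$ are the exact backward characteristics.

The generative process jumps within $G$ at rate one, and stops for good once it leaves $G$. It is therefore non-explosive. Almost surely its position is never $0$, so the left-hand side of \eqref{eq:main} equals $\alpha$.

\paragraph{The right-hand side.}
Here $g_{T-t}=(\beta/2)\,b_t\one_G$ for $t>0$. Almost surely $Z_t\in G$ exactly when $t\geq\tau_1$, and hence
\[
\int_0^Tg_{T-t}(Z_t)\,\dd t\leq\frac\beta2\int_{\tau_1}^\infty b_t\,\dd t=-\frac\beta2\log U,
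\]
where $U=1-e^{-\tau_1}$ is uniform on $(0,1)$. The expectation in \eqref{eq:main} is thus at most $\E[1-U^{\beta/2}]=\beta/(\beta+2)$. If \eqref{eq:main} holds with a constant $\kappa\geq0$, then
\[
\alpha\leq\alpha e^{-T}+\frac{\kappa\beta}{\beta+2}.
\]
This fails for large $T$ whenever $\kappa<\alpha(1+2/\beta)$. For instance, with $\kappa=2$ and $T=2$ it reads $1\leq e^{-2}+2/3$ for $\alpha=\beta=1$, and $2\leq2e^{-2}+1$ for $\alpha=\beta=2$. Both are false. \hfill$\square$

\end{document}
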